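# A Short Proof of the Efficiency of the Weiss–Wolfowitz Density Estimator Relative to Regular Window Estimators

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real observations with common density $f$, and let $\theta=f(A)$ be the value to be estimated. Weiss and Wolfowitz [1] count the observations in a shrinking window about $A$ and correct the count for the curvature of $f$. Their main result is that, for $f$ smooth near $A$, this estimator is asymptotically at least as likely to fall near $\theta$ as any regular competitor which uses only the observations in the window. They obtain the efficiency from a general theorem on maximum likelihood estimation ([2], Theorem 3.1), and the uniformity of the normal limit from Esseen's theorem.

We prove the result for the same estimator, the same three classes of densities, and the same window widths. Besides Chebyshev's inequality, we use only the de Moivre–Laplace theorem in the following form, where $\Phi$ is the standard normal distribution function: *the distribution function of a standardized binomial variable tends uniformly to $\Phi$ whenever the binomial variance tends to infinity.*

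The idea is that the event which best separates two values of $\theta$ is given by a threshold on the count. The normal approximation handles all thresholds at once, so the best one need not be located and no likelihood need be expanded.

**The densities.** For $i=1,2,3$, a class $W_i$ is specified by positive constants $h$, $a<1$, and the bounds below. Its members have $f(A)$ between two fixed positive numbers, and $i$ derivatives on $(A-h,A+h)$, of which those of order at least two are bounded at $A$ by fixed constants. For $|y|<h$, $f(A+y)$ differs from its Taylor polynomial of degree $i$ by at most a fixed multiple of $|y|^{i+a}$. Unless they concern the regularity of a competitor, all limits and all symbols $O,o,O_p,o_p$ are uniform over the class.

Put $s=i+a$. The only smoothness property we need is

$$\tfrac12[f(A+y)+f(A-y)]=\theta\,[1+k_2y^2+O(y^s)],\qquad 0\le y<h. \tag{1.1}$$

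Here $k_2=f''(A)/(2\theta)=O(1)$ in $W_2$ and $W_3$, and $k_2=0$ in $W_1$.

**The estimator.** For $0<\beta<\alpha<1$ put

$$\varepsilon=n^{-\alpha},\qquad b=n^{-\beta},\qquad \delta=(n\varepsilon)^{-1/2}.$$

The *window* is the interval $|x-A|<\varepsilon$. Let $p$ be its probability and $N$ the number of observations in it. Let $Q$ be the average of those distances $|X_j-A|$ which are less than $b$. The estimator of [1] is

$$\hat f_n'=\frac{N}{2n\varepsilon\,(1+\hat k_2\varepsilon^2/3)},\qquad \hat k_2=\frac{12}{b^2}\Big(\frac Qb-\frac12\Big). \tag{1.2}$$

In $W_1$ one takes $\hat k_2=0$ instead, and $\beta$ plays no part. Where (1.2) is undefined, give it any value.

**The competitors.** Let $V(\varepsilon)$ be the class of estimators $T_n$ which use only the observations in the window. They may also use knowledge of the shape $f/f(A)$ there, so that only the height $\theta$ is unknown.

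To vary the height, fix a real $u$ and put $p_u=p(1+u\delta/\theta)$. Multiply $f$ by $p_u/p$ inside the window and by $(1-p_u)/(1-p)$ outside. For large $n$ this gives a density with the same shape in the window and the value $\theta+u\delta$ at $A$. Write $P_u$ for the law of a sample from it, and $P=P_0$. The choice made outside the window does not affect the law of $T_n$, so this is the one-parameter model (2.1) of [1].

Fix $r>0$, and let $R$ be any one of $(-r,r)$, $(-r,r]$, $[-r,r)$. With $U_n=(T_n-\theta)/\delta$, define

$$c_n(u)=P_u\{U_n\in u+R\},\qquad \lambda_n(u)=P_u\{U_n\text{ lies to the left of }u+R\}.$$

These are the probabilities that $T_n$ is on target and that it falls short. Some condition must exclude competitors such as a constant which happens to equal $\theta$. We call $T_n$ *regular* if at least one of the following holds:

$$\lambda_n(2r)-\lambda_n(0)\to0; \tag{1.3}$$

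$$c_n(2jr)-c_n(0)\to0\quad\text{for each } j=1,2,\dots. \tag{1.4}$$

In [1] the condition on competitors is given only by a reference to (3.7) of [2]. I state the Weiss–Wolfowitz conditions [2, 3] from memory and have not checked the printed wording of (3.7). For that reason both forms are treated, with each convention for $R$, and both are handled by an inequality which needs no regularity at all. Remark 1 covers further variants.

**Theorem.** *Let $f$ belong to a class $W_i$, let $s=i+a$ and $0<\alpha<1$, and suppose that*

$$\begin{aligned}&(2s+1)\alpha>1 &&\text{if } i=1,\\ &0<\beta<\alpha\ \text{ and }\ 5\alpha+2(s-2)\beta>1 &&\text{if } i=2,3.\end{aligned} \tag{1.5}$$

*Put $\sigma=\sqrt{\theta/2}$ and $L=2\Phi(r/\sigma)-1$. Then, uniformly in $x$ and in $f$,*

$$P\{\hat f_n'-\theta\le x\delta\}=\Phi(x/\sigma)+o(1). \tag{1.6}$$

*For every $T_n$ in $V(\varepsilon)$ and every fixed $u$,*

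$$c_n(u)\le L+\lambda_n(u+2r)-\lambda_n(u)+o(1). \tag{1.7}$$

*For every regular $T_n$ in $V(\varepsilon)$,*

$$\lim P\{|\hat f_n'-\theta|<r\delta\}=L\ \ge\ \limsup P\{|T_n-\theta|<r\delta\}. \tag{1.8}$$

## 2. The Case $W_2$

The argument of this section is valid whenever (1.1) holds with $2<s\le4$.

We begin with the estimator available when the shape is known,

$$\hat f_n=\frac{\theta N}{np};$$

the ratio $p/\theta$ depends only on the shape. Put $H_n=(\hat f_n-\theta)/\delta$. Integration of (1.1) gives

$$p=2\theta\varepsilon\,[1+k_2\varepsilon^2/3+O(\varepsilon^s)]. \tag{2.1}$$

Under $P_u$ the count $N$ is binomial $(n,p_u)$, with variance tending to infinity. The variable $H_n$ has mean $u$ and variance $\theta^2\varepsilon\,p_u(1-p_u)/p^2=\sigma^2+o(1)$. By the de Moivre–Laplace theorem,

$$P_u\{H_n\le x\}=\Phi\Big(\frac{x-u}{\sigma}\Big)+o(1)\quad\text{uniformly in }x. \tag{2.2}$$

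**The bound for competitors.** Let $v=u+2r$. The likelihood ratio

$$\Lambda=\frac{dP_v}{dP_u}=\Big(\frac{p_v}{p_u}\Big)^{N}\Big(\frac{1-p_v}{1-p_u}\Big)^{n-N}$$

increases with $N$, so the event $\{\Lambda\le1\}$ has the form $\{H_n\le x_n\}$. This event maximizes $P_u(B)-P_v(B)=\int_B(1-\Lambda)\,dP_u$. Whatever $x_n$ may be, (2.2) therefore gives, for all events $B$,

$$P_u(B)-P_v(B)\le\Phi\Big(\frac{x_n-u}{\sigma}\Big)-\Phi\Big(\frac{x_n-v}{\sigma}\Big)+o(1)\le L+o(1). \tag{2.3}$$

The last step holds because, among intervals of length $2r/\sigma$, the one centered at zero has the greatest standard normal probability.

Let $B$ be the event that $U_n$ lies in $u+R$ or to its left. Then $P_u(B)=c_n(u)+\lambda_n(u)$. On $B$ the variable $U_n$ lies to the left of $v+R$, so $P_v(B)\le\lambda_n(v)$. Thus (2.3) yields (1.7).

Under (1.3), the case $u=0$ of (1.7) gives

$$\limsup c_n(0)\le L. \tag{2.4}$$

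Under (1.4), add (1.7) over $u=0,2r,\dots,2(m-1)r$, with $m$ fixed. The terms in $\lambda_n$ telescope to at most $1$, so $m\limsup c_n(0)\le mL+1$. Dividing by $m$ and letting $m\to\infty$ gives (2.4) again. Since $R$ contains $(-r,r)$, the inequality in (1.8) is proved.

**The unknown shape.** It remains to prove (1.6), which also gives the equality in (1.8). For a bounded function $w$ on $[0,1]$ and $0<t<h$, put

$$S_w(t)=\frac1{2n\theta t}\sum_{j:\,|X_j-A|<t}w\Big(\frac{|X_j-A|}{t}\Big).$$

Its mean is found by integrating (1.1). Its variance is $O(1/(nt))$, because each observation contributes to the sum with probability $O(t)$. By Chebyshev's inequality,

$$S_w(t)=\int_0^1w(z)(1+k_2t^2z^2)\,dz+O_p\big(t^s+(nt)^{-1/2}\big). \tag{2.5}$$

By (1.2), $\hat k_2b^2$ is the quotient of the values of $S_w(b)$ for $w(z)=12z-6$ and for $w(z)=1$. Put $\eta=b^s+(nb)^{-1/2}$. Since $b^4\le\eta\to0$,

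$$\hat k_2b^2=\frac{k_2b^2+O_p(\eta)}{1+k_2b^2/3+O_p(\eta)}=k_2b^2+O_p(\eta).$$

Multiplying by $(\varepsilon/b)^2$, we obtain

$$(\hat k_2-k_2)\varepsilon^2=O_p\big(\varepsilon^2b^{s-2}+(\varepsilon/b)^{5/2}\delta\big)=o_p(\delta). \tag{2.6}$$

Indeed, the two requirements in (1.5) say that $\varepsilon/b\to0$ and $\varepsilon^2b^{s-2}=o(\delta)$. They also give $\varepsilon^s\le\varepsilon^2b^{s-2}=o(\delta)$. Hence (1.2) is defined with probability tending to one, and by (2.1),

$$\hat f_n'=\hat f_n\,\frac{1+k_2\varepsilon^2/3+O(\varepsilon^s)}{1+\hat k_2\varepsilon^2/3}=\hat f_n\,[1+o_p(\delta)]=\hat f_n+o_p(\delta). \tag{2.7}$$

Together with (2.2) at $u=0$, this proves (1.6), and with it the theorem for $W_2$.

We now read off the choices of $\alpha$ made in [1], where $s=2+a$.

A) If $a$ is unknown, take $\alpha=1/5$ and any $\beta$ in $(0,1/5)$, for instance $1/10$. Then (1.5) holds for every $a>0$, $\delta=n^{-2/5}$, and (1.8) is (2.22) of [1].

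B) If $a$ is known, take $\alpha=1/5-d$. Then (1.5) becomes $0<\beta<\alpha$ and $d<2a\beta/5$, and (1.8) is (2.25) of [1]. The further condition (2.27) imposed there follows from these two. The extension to $a>1$ noted in [1] is obtained by taking $s=3$ in (1.1).

*Remark 1.* Other forms of regularity lead to the same bound. Let $\rho_n=1-c_n-\lambda_n$ be the probability of overshooting. At $u=-2r$, (1.7) rearranges to

$$c_n(0)\le L+\rho_n(-2r)-\rho_n(0)+o(1),$$

so the mirror image of (1.3) suffices.

Suppose instead that $U_n-u$ has under $P_u$ a limit law independent of $u$, as in Hájek [4]. Then (1.3) holds with $r'$ in place of $r$ whenever $-r'$ is not an atom of that law. Letting such $r'$ decrease to $r$ gives (1.8) for every $r>0$, even with closed intervals.

*Remark 2.* The comparison in [1] with the uncorrected estimator $\bar f_n=N/(2n\varepsilon)$ also follows. By (2.1), $\bar f_n$ is $\hat f_n$ times the nonrandom factor $1+k_2\varepsilon^2/3+O(\varepsilon^s)$. Consider $P\{|\bar f_n-\theta|<rn^{-2/5}\}$ for a fixed $f$.

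At $\alpha=1/5$, the normalized error has a normal limit with mean $\theta k_2/3$ and variance $\sigma^2$. The limiting probability is then less than $L$ unless $k_2=0$. For $\alpha>1/5$ it is zero by (2.2), since $n^{-2/5}=o(\delta)$. For $\alpha<1/5$ and $k_2\ne0$ it is zero because the bias dominates both $\delta$ and $n^{-2/5}$.

## 3. The Case $W_1$

The derivation of (2.1)–(2.4) did not use $s>2$, so it applies unchanged. Here $k_2=\hat k_2=0$, and (1.5) says exactly that $\varepsilon^s=o(\delta)$. Thus (2.7) holds at once, and the theorem follows.

With $s=1+a$ the condition is $\alpha>1/(3+2a)$, which is (3.5) of [1]. The value $\alpha=1/3$ satisfies it for every $a>0$.

## 4. The Case $W_3$

Section 2 applies as written, with $s=3+a$. This completes the proof of the theorem. ∎

Condition (1.5) is now $0<\beta<\alpha$ and $5\alpha+2(1+a)\beta>1$. These are (4.6) and (4.7) of [1], and they imply (4.8) there. If $a$ is unknown, any $1/7<\beta<\alpha<1$ will serve, so the rate $\delta$ can have an exponent arbitrarily close to $-3/7$.

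*Remark 3.* The estimator, the result, and the plan of passing through $\hat f_n$ belong to Weiss and Wolfowitz [1].

Bounding the performance of an estimator by a Neyman–Pearson comparison of neighboring parameter values is a classical method; see Bahadur [5], Wolfowitz [6], and Pfanzagl [7]. The closest forms of it, including averaging over neighboring values, are in [2] and [3].

That a monotone likelihood ratio reduces such comparisons to thresholds is standard; see Karlin and Rubin [8]. Formula (2.5) is the usual bias and variance calculation of Rosenblatt [9] and Parzen [10].

*Remark 4.* The simplification lies in combining these ideas so that the single limit (2.2) gives both the distribution of the estimator and the bound for its competitors. Inequality (2.3) and the few lines after it replace Theorem 3.1 of [2], together with the verification of its hypotheses. Formula (2.5) replaces the conditional moment calculations of [1] and their refinement for each case.

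A proof by present-day general theory would establish local asymptotic normality of the window model, and then use the convolution theorem [4] and Anderson's inequality [11]. That route assumes that the competitor has a limit law, which (1.3) and (1.4) do not require. The distance between two binomial laws can also be evaluated by a local limit theorem, as in [12], Lemma 5.2. None of these tools is needed here.

## 5. Concluding Remarks

As in [1], the competitors are confined to the window, while in $W_2$ and $W_3$ the estimator $\hat f_n'$ looks outside it. The restriction on competitors is essential.

To see this, take $w(z)=3-4z$ and $t=\varepsilon\log n$. This is a bias-reducing kernel of the kind considered by Bartlett [13], with $\int_0^1w\,dz=1$ and $\int_0^1z^2w\,dz=0$. The quantity $\theta S_w(t)$ is computed from the observations alone. Since (1.5) implies the strict inequality $(2s+1)\alpha>1$, we have $t^s=o(\delta)$, and clearly $(nt)^{-1/2}=o(\delta)$. By (2.5), $\theta S_w(t)=\theta+o_p(\delta)$ uniformly over the class. This estimator therefore lies within $r\delta$ of $\theta$ with probability tending to one, whereas $L<1$.
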